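\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\PP}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\Hb}{\overline H}
\newcommand{\Db}{\overline D}
\newcommand{\Model}{\mathfrak P}
\newcommand{\ind}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{A Short Proof of Pathwise Differentiability\\
in Semiparametric Double Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiparametric double reinforcement learning targets a linear functional of the weighted Bellman projection of a $Q$-function onto a possibly misspecified working model. Its efficiency theory rests on a theorem of van der Laan, Hubbard, Tran, Kallus and Bibaut: the target is pathwise differentiable, with an explicit efficient influence function and an exact von Mises expansion. The existing proof establishes Hellinger stability of four nuisance functions between arbitrary pairs of laws, differentiates along bounded tilts, and reaches general submodels by approximation. We give a short, self-contained proof. When two nuisances are taken from the perturbed law and two from the true law, the increment of the target is exactly an integral against the difference of the laws. One choice of test function then bounds the linearization error by the squared Hellinger distance, which handles all regular submodels at once. The nuisances need be bounded only at the true law, a strictly weaker hypothesis than the original one.
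\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} double reinforcement learning; Bellman projection; pathwise differentiability; double robustness; semiparametric efficiency}

\section{Introduction}

\subsection{Motivation}

Long-term effects of a sustained intervention can often be written as linear functionals of the $Q$-function of a Markov decision process. Double reinforcement learning (DRL) estimates policy values efficiently without restricting that function \citep{ku20,ku22}, but its variance is large when the data seldom visit the states reached by the target policy. \citet{source}, hereafter LHTKB, therefore project the $Q$-function onto a linear working model by minimizing a weighted Bellman residual, and they carry out inference on a functional of the projection.

Their Theorem~1 gives the pathwise derivative, efficient influence function and von Mises expansion of this target, and their efficiency results depend on it. Its proof uses seven lemmas and a corollary. Most of the work goes into showing that four nuisance functions, and then the influence function, are Lipschitz in Hellinger distance between any two laws near the truth. The derivative is computed along bounded linear tilts, and a dense-score argument extends it to other submodels. We show that most of this work can be avoided.

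\subsection{Contributions}

We group the nuisances into two pairs. The pair $u$ consists of the projected $Q$-function and its residual, and the pair $v$ of the Riesz representer and its Bellman image. The uncentered influence function $D(u,v)$ is unbiased for the target $\Psi$ whenever either pair is correct. If $u$ comes from a law $\PP$ and $v$ from the true law $\PP_0$, then $D(u,v)$ is unbiased under \emph{both} laws, so
\[
\Psi(\PP)-\Psi(\PP_0)=E_\PP D(u_\PP,v_0)-E_0D(u_\PP,v_0)
\]
with no remainder. We build the proof on this identity.

\begin{enumerate}
\item \textbf{A short proof of the full theorem.}
The identity leaves only $u_\PP-u_0$ to be bounded, and one test function in the normal equations does this. We need no continuity of the Riesz representer or of the influence function in the law, no comparison of two perturbed laws, no Hellinger disintegration, and no extension of the derivative from bounded scores. The tools are Bayes' formula, the Cauchy--Schwarz inequality, and the projection and Riesz theorems in Hilbert space.

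\item \textbf{A weaker hypothesis and a quadratic remainder.}
The argument uses boundedness of the nuisances only at $\PP_0$, whereas LHTKB assume a uniform bound over the model. It also bounds the linearization error at $\PP_0$ by the squared Hellinger distance. The efficiency statements for the debiased estimator and for optimal weighting follow under the same weaker hypothesis.
\end{enumerate}

\noindent Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:theory} states the results. Appendix~\ref{app:models} records the statistical models. The complete proof of the theorem is in Appendix~\ref{app:proof}, and its two corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Related work}

\noindent\textbf{Bellman projections and misspecified conditional moments.}
The target, its influence function and the von Mises remainder are due to LHTKB, whose proof is the only earlier one we know of. They also derive the bias formula \eqref{eq:bias} at the true law, characterize the two nuisance pairs as saddle points, and use a randomized time index to compare pooled laws. Our Lemma~\ref{lem:exist} follows their perturbation argument for existence, with Bayes' formula replacing their Hellinger estimates. Misspecified conditional moment models and their influence functions were studied earlier by \citet{ac07} and \citet{in22}.

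\medskip
\noindent\textbf{Double robustness and pathwise differentiability.}
Estimating functions that are affine in each of two nuisances are the subject of \citet{rltv08}, \citet{rsr21} and \citet{ceinr22}; for linear inverse problems see \citet{gyst22} and \citet{bkmnsu23}. The closest precedent for our identity is in the first two papers, which use double robustness to hold nuisances fixed when computing an influence function. In particular, the proof of Proposition~1 of \citet{rsr21} does so along paths that move one nuisance at a time, for a parameter already assumed regular. We apply the idea to a finite difference in order to prove regularity. \citet{ckb26} deduce pathwise differentiability from Neyman orthogonality in general. They assume that the target and nuisances are differentiable along a dense class of submodels and that the target is Hellinger Lipschitz between pairs of laws. Like LHTKB, they then use the dense-score argument of \citet[Lemma~2]{lc24}. Our proof needs neither input.

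\medskip
\noindent\textbf{Saddle-point stability.}
Treating a least-squares solution and its residual as one unknown is the augmented-system method of numerical analysis \citep{bjorck67}. Our test function is the standard device for bounding the solution of such a saddle-point system, in the tradition of \citet{brezzi74}. No theorem from these works is needed below.

\section{Problem setup}
\label{sec:setup}

\subsection{Data structure and local model}

An observation is a trajectory $O=(S_0,A_0,Y_0,\ldots,S_T)$ of states, actions and rewards, drawn from a time-homogeneous Markov law $\PP_0$. Put $X_t=(S_t,A_t)$ and $Z_t=(S_t,A_t,Y_t,S_{t+1})$. Let $U$ be uniform on $\{0,\ldots,T-1\}$ and independent of $O$, and write
\[
Z=(S,A,Y,S'):=Z_U,\qquad X:=(S,A).
\]
When $O\sim\PP$, the law of $Z$ is the \emph{pooled transition law} $P$. We write $E_\PP$ for expectation over $(O,U)$, and $\PP f=E_\PP f(O)$. The subscript $0$ stands for $\PP_0$. The norms $\|F\|=(E_0F^2)^{1/2}$ and $\|F\|_\infty$ are always taken under the true law, and $P_{0,X}$ is the true law of $X$.

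We work in the local nonparametric model $\Model$ of LHTKB, recalled in Appendix~\ref{app:models}. Only two of its properties matter. Write $L=d\PP/d\PP_0$, and let $\mathrm H(\PP,\PP_0)=2^{-1/2}\|\sqrt L-1\|$ be the Hellinger distance.
\begin{enumerate}[label=\textbf{(M\arabic*)},ref=M\arabic*]
\item\label{M1} Every $\PP\in\Model$ has $c\le L\le C$ and $\mathrm H(\PP,\PP_0)\le\delta$, where $0<c<1<C<\infty$ and $\delta>0$ is fixed and sufficiently small.
\item\label{M2} Every law with $\|L-1\|_\infty$ sufficiently small belongs to $\Model$.
\end{enumerate}
Since $E_\PP F=E_0(LF)$ for functions $F$ of $(O,U)$, one likelihood ratio serves for trajectories and pooled transitions alike.

\subsection{Inferential objective}

Fix a target policy $\pi$, a discount factor $\gamma\in[0,1)$ and a weight $w(X)$. Let $H\subset L^\infty(P_{0,X})$ be a linear working model with closure $\Hb$ in $L^2(P_{0,X})$, and let $h\mapsto m(S_0,h)$ be linear. With $V^\pi(h)(s)=\int h(s,a)\,\pi(da\mid s)$, define
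\[
Bh:=h(X)-\gamma V^\pi(h)(S'),\qquad
\cT_\PP h:=E_\PP(Bh\mid X),\qquad
r_\PP:=E_\PP(Y\mid X).
\]
The $Q$-function $Q_\PP$ is the unique bounded solution of the Bellman equation $\cT_\PP Q_\PP=r_\PP$. Let $\langle f,g\rangle_\PP:=E_\PP\{w(X)f(X)g(X)\}$, with norm $\|\cdot\|_{w,\PP}$. The weighted Bellman projection and the target are
\[
q_\PP:=\operatorname*{arg\,min}_{q\in\Hb}\|r_\PP-\cT_\PP q\|_{w,\PP},
\qquad
\Psi(\PP):=E_\PP\, m(S_0,q_\PP).
\]
LHTKB denote these by $q_{P,H,w}$ and $\Psi_{H,w}(\PP)$; we suppress $H$ and $w$ throughout. Let $\Lambda_\PP(\cdot\mid x)$ be the law of $(S',A')$ given $X=x$ when $A'\sim\pi(\cdot\mid S')$.

\begin{enumerate}[label=\textbf{(C\arabic*)},ref=C\arabic*,series=cond]
\item\label{C1} For some finite constants $C_\Lambda$, $C_m$ and $\kappa_0$:
\begin{enumerate}[label=(\roman*)]
\item \textit{(Weights and rewards)} $w>0$, and $w$, $1/w$ and $Y$ are bounded.
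\item \textit{(Transition domination)} $\Lambda_0(\cdot\mid X)\le C_\Lambda P_{0,X}$ almost surely.
\item \textit{(Continuity of the target map)} $\|m(S_0,h)\|\le C_m\|h\|$ for $h\in\Hb$.
\item \textit{(Restricted inverse)} $\|h\|\le\kappa_0\|\cT_0h\|$ for $h\in\Hb$.
\end{enumerate}
\end{enumerate}
This is Condition~C1 of LHTKB, less a bound on the density of $\pi$ that we do not use.

Under Condition~\ref{C1}, Lemma~\ref{lem:exist} shows that $q_\PP$ and a Riesz representer $\alpha_\PP\in\Hb$ exist and are unique. With $e_\PP:=\cT_\PP q_\PP-r_\PP$ and $\tau_\PP:=\cT_\PP\alpha_\PP$, they are characterized by
\begin{equation}
\langle e_\PP,\cT_\PP h\rangle_\PP=0,
\qquad
E_\PP\,m(S_0,h)=\langle\tau_\PP,\cT_\PP h\rangle_\PP,
\qquad h\in\Hb.
\label{eq:normal}
\end{equation}
The two nuisance pairs are $u_\PP:=(q_\PP,e_\PP)$ and $v_\PP:=(\alpha_\PP,\tau_\PP)$. Both lie in $\mathcal U:=\Hb\times L^2(P_{0,X})$.

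\section{Efficiency theory and inference}
\label{sec:theory}

We first state the main theorem, and then its consequences for estimation and optimal weighting.

\subsection{Pathwise differentiability and efficiency bounds}

For arbitrary $u=(q,e)$ and $v=(\alpha,\tau)$ in $\mathcal U$, define
\begin{equation}
G(u,v):=w\{\tau\,(Y-Bq+e)-e\,B\alpha\},
\qquad
D(u,v):=m(S_0,q)+G(u,v),
\label{eq:GD}
\end{equation}
where $w$, $\tau$ and $e$ are evaluated at $X$. Let $\Db(u,v):=E_0\{D(u,v)\mid O\}$ be the average over the time index, and put $\Phi_\PP:=\Db(u_\PP,v_\PP)-\Psi(\PP)$. Written out, this is the influence function of LHTKB:
\begin{align*}
\Phi_\PP(O)=m(S_0,q_\PP)-\Psi(\PP)
+\frac1T\sum_{t=0}^{T-1}w(X_t)\Big[&\tau_\PP(X_t)\{Y_t+\gamma V^\pi(q_\PP)(S_{t+1})-q_\PP(X_t)\}\\
-{}&e_\PP(X_t)\{\alpha_\PP(X_t)-\gamma V^\pi(\alpha_\PP)(S_{t+1})-\tau_\PP(X_t)\}\Big].
\end{align*}

We use the usual definitions \citep[Chapter~25]{vdv98}. A submodel $(\PP_\varepsilon)$ through $\PP_0$ is \emph{regular with score} $\ell$ if $(\sqrt{L_\varepsilon}-1)/\varepsilon\to\ell/2$ in $L^2(\PP_0)$. A parameter is \emph{pathwise differentiable} with influence function $\Phi\in L^2_0(\PP_0)$ if its derivative at $\varepsilon=0$ along every regular submodel is $E_0(\ell\Phi)$. The influence function is \emph{efficient} if it lies in the tangent space, the closed linear span of the scores.

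\begin{enumerate}[label=\textbf{(C\arabic*)},ref=C\arabic*,resume=cond]
\item\label{C2} \textit{(Bounded nuisances at the true law)} $\|q_0\|_\infty+\|\alpha_0\|_\infty<\infty$.
\end{enumerate}

\begin{theorem}[Pathwise differentiability]
\label{thm:main}
Under Conditions~\ref{C1} and~\ref{C2}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The parameter $\Psi:\Model\to\mathbb R$ is pathwise differentiable at $\PP_0$, and $\Phi_0$ is its efficient influence function.
\item Every $\PP\in\Model$ satisfies the von Mises expansion
\[
\Psi(\PP)-\Psi(\PP_0)=-\PP_0\Phi_\PP
+\langle\tau_\PP-\tau_0,\cT_0(q_0-q_\PP)\rangle_0
+\langle\tau_\PP-\cT_0\alpha_\PP,\,e_\PP-e_0\rangle_0 .
\]
\item There is a constant $K<\infty$ such that, for every $\PP\in\Model$,
\[
|\Psi(\PP)-\Psi(\PP_0)-(\PP-\PP_0)\Phi_0|\le K\,\mathrm H^2(\PP,\PP_0).
\]
\end{enumerate}
\end{theorem}

Theorem~1 of LHTKB asserts (a) and (b) under Condition~\ref{C1} and the uniform bound $\sup_{\PP\in\Model}(\|q_\PP\|_\infty+\|\alpha_\PP\|_\infty)<\infty$. It is therefore contained in Theorem~\ref{thm:main}. Part (c) is the step through which we prove (a). The next example shows that Condition~\ref{C2} is strictly weaker than the uniform bound.

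\begin{example}[Unbounded projections near a bounded one]
Take $T=1$, $\gamma=0$, $w\equiv1$ and a single action. Let $S$, $Y$ and $S'$ be independent, with $Y$ a fair sign and $S'$ distributed as $S=(N,W)$. Here $\Pr(N=k)=2^{-k}$ for $k\ge1$ and, given $N$, the variable $W$ equals $N$ with probability $N^{-2}$ and equals $1$ otherwise. Let
\[
H=\{\theta(N)W:\theta\text{ has finite support}\},\qquad m(S,h)=\ind\{N=1\}h(S).
\]
Conditions~\ref{C1} and~\ref{C2} hold, with $q_0=0$ and $\alpha_0=\ind\{N=1\}$. The law with $L=1+\varepsilon Y$ lies in $\Model$ for small $\varepsilon\ne0$, and it has $r_\PP=\varepsilon$ and $q_\PP=\varepsilon W E_0(W\mid N)/E_0(W^2\mid N)$. Since $E_0(W\mid N)\ge1$ and $E_0(W^2\mid N)\le2$, we get $|q_\PP|\ge|\varepsilon|W/2$, which is unbounded. Thus the uniform bound fails for every $\delta>0$. \qed
\end{example}

\subsection{Asymptotic theory}

Let $\PP_n$ be the empirical law of $n$ independent trajectories from $\PP_0$. Given estimates $u_n=(q_n,e_n)$ and $v_n=(\alpha_n,\tau_n)$ in $\mathcal U$, the debiased estimator of LHTKB is $\psi_n:=\PP_n\Db(u_n,v_n)$.

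\begin{enumerate}[label=\textbf{(C\arabic*)},ref=C\arabic*,resume=cond]
\item\label{C3} \textit{(Nuisance estimation)} The estimates are independent of the $n$ trajectories, $\|\Db(u_n,v_n)-\Db(u_0,v_0)\|=o_p(1)$, and
\[
\|\tau_n-\tau_0\|\,\|\cT_0(q_n-q_0)\|+\|\tau_n-\cT_0\alpha_n\|\,\|e_n-e_0\|=o_p(n^{-1/2}).
\]
\end{enumerate}

\begin{corollary}[Asymptotic linearity]
\label{cor:al}
Under Conditions~\ref{C1} and~\ref{C3},
\[
\psi_n-\Psi(\PP_0)=(\PP_n-\PP_0)\Phi_0+o_p(n^{-1/2}).
\]
If $\|\Phi_0\|<\infty$, then $\sqrt n\{\psi_n-\Psi(\PP_0)\}\rightsquigarrow N(0,\|\Phi_0\|^2)$. Under Condition~\ref{C2}, this variance is the efficiency bound in $\Model$.
\end{corollary}

This recovers Theorem~2 of LHTKB.

\subsection{Correct specification and optimal weighting}

Let $\Model_H^{\rm M}$ consist of the time-homogeneous Markov laws in $\Model$ with $Q_\PP\in\Hb$. Write $\Delta:=Y-BQ_0$ and $\sigma_0^2(X):=E_0(\Delta^2\mid X)$.

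\begin{enumerate}[label=\textbf{(C\arabic*)},ref=C\arabic*,resume=cond]
\item\label{C4} \textit{(Correct specification)} $Q_0\in\Hb$, and $\sigma_0^2$ is bounded above and away from zero.
\end{enumerate}

\begin{corollary}[Restricted-model efficiency]
\label{cor:opt}
Let $w=\sigma_0^{-2}$, and assume Conditions~\ref{C1}, \ref{C2} and~\ref{C4}. On $\Model_H^{\rm M}$, the parameter $\PP\mapsto E_\PP\,m(S_0,Q_\PP)$ equals $\Psi$, and its efficient influence function at $\PP_0$ in this model is $\Phi_0$.
\end{corollary}

This recovers Theorem~4 of LHTKB. Its proof specializes their tilt of the transition kernel to the one direction that is needed, so no description of a general class of restricted scores is required.

\section{Conclusion}

Double robustness, applied at two laws, turns the increment of the Bellman projection target into a single integral. Pathwise differentiability then requires only one stability estimate, for the projection and its residual. We do not reprove the auxiliary pairwise stability bounds of LHTKB, since the theorem does not need them. Like the original argument, ours relies on a linear working model, a well-posed restricted Bellman equation and bounded likelihood ratios.

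\begin{thebibliography}{99}
\small

\bibitem[Ai and Chen(2007)]{ac07}
C.~Ai and X.~Chen. Estimation of possibly misspecified semiparametric conditional moment restriction models with different conditioning variables. \emph{Journal of Econometrics}, 141:5--43, 2007.

\bibitem[Bennett et~al.(2023)]{bkmnsu23}
A.~Bennett, N.~Kallus, X.~Mao, W.~Newey, V.~Syrgkanis, and M.~Uehara. Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793, 2023.

\bibitem[Bj\"orck(1967)]{bjorck67}
\AA.~Bj\"orck. Iterative refinement of linear least squares solutions I. \emph{BIT}, 7:257--278, 1967.

\bibitem[Brezzi(1974)]{brezzi74}
F.~Brezzi. On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. \emph{RAIRO Analyse Num\'erique}, 8(R2):129--151, 1974.

\bibitem[Chen et~al.(2026)]{ckb26}
Y.~Chen, E.~H. Kennedy, and S.~Balakrishnan. On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817, 2026.

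\bibitem[Chernozhukov et~al.(2022)]{ceinr22}
V.~Chernozhukov, J.~C. Escanciano, H.~Ichimura, W.~K. Newey, and J.~M. Robins. Locally robust semiparametric estimation. \emph{Econometrica}, 90:1501--1535, 2022.

\bibitem[Ghassami et~al.(2022)]{gyst22}
A.~Ghassami, A.~Ying, I.~Shpitser, and E.~Tchetgen Tchetgen. Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. In \emph{AISTATS}, 2022. arXiv:2104.02929.

\bibitem[Ichimura and Newey(2022)]{in22}
H.~Ichimura and W.~K. Newey. The influence function of semiparametric estimators. \emph{Quantitative Economics}, 13:29--61, 2022.

\bibitem[Kallus and Uehara(2020)]{ku20}
N.~Kallus and M.~Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{Journal of Machine Learning Research}, 21(167):1--63, 2020.

\bibitem[Kallus and Uehara(2022)]{ku22}
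N.~Kallus and M.~Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research}, 70:3282--3302, 2022.

\bibitem[Luedtke and Chung(2024)]{lc24}
A.~Luedtke and I.~Chung. One-step estimation of differentiable Hilbert-valued parameters. \emph{Annals of Statistics}, 52:1534--1563, 2024.

\bibitem[Robins et~al.(2008)]{rltv08}
J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421. IMS, 2008.

\bibitem[Rotnitzky et~al.(2021)]{rsr21}
A.~Rotnitzky, E.~Smucler, and J.~M. Robins. Characterization of parameters with a mixed bias property. \emph{Biometrika}, 108:231--238, 2021. Numbering as in arXiv:1904.03725.

\bibitem[van~der Laan et~al.(2025)]{source}
L.~van der Laan, D.~Hubbard, A.~Tran, N.~Kallus, and A.~Bibaut. Semiparametric double reinforcement learning with applications to long-term causal inference. arXiv:2501.06926, 2025.

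\bibitem[van~der Vaart(1998)]{vdv98}
A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\appendix

\section{Definitions of statistical models}
\label{app:models}

The model $\Model$ of LHTKB consists of the trajectory laws that satisfy the bounds in (\ref{M1}) together with
\[
\pi(\cdot\mid S)\le C_g\,g_\PP(\cdot\mid S),
\qquad
\Lambda_\PP(\cdot\mid X)\le C_\Lambda P_{0,X},
\]
where $g_\PP$ is the conditional law of $A$ given $S$. They also list a reward bound and the analogue of (\ref{M1}) for pooled laws, both of which follow from Condition~\ref{C1}(i) and (\ref{M1}).

As in their proof, the constants are chosen with strict slack at $\PP_0$. This gives (\ref{M2}): if $\|L-1\|_\infty\le\eta<1$, then $\mathrm H(\PP,\PP_0)\le\eta$, and each conditional law changes by a factor between $(1-\eta)/(1+\eta)$ and its reciprocal. They also take $\delta$ sufficiently small. For us it is enough that
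\begin{equation}
c^{-1}\sqrt{2C_\Lambda}\,(1+\sqrt C)\,\delta\le(2\kappa_0)^{-1}.
\label{eq:delta}
\end{equation}

\section{Weighted Bellman projection proofs}
\label{app:proof}

Condition~\ref{C1} is in force throughout. We write $a\lesssim b$ for an inequality up to a constant that depends neither on $\PP\in\Model$ nor on the functions being varied, and $a\asymp b$ if also $b\lesssim a$. By (\ref{M1}) and Condition~\ref{C1}(i), $\|\cdot\|_{w,\PP}\asymp\|\cdot\|$. Factoring $L-1=(\sqrt L-1)(\sqrt L+1)$ gives
\begin{equation}
\|L-1\|\le\sqrt2\,(1+\sqrt C)\,\mathrm H(\PP,\PP_0).
\label{eq:chi}
\end{equation}
By Condition~\ref{C1}(ii), $Bh$ does not depend on the version of $h$, and Jensen's inequality gives $E_0\{V^\pi(h)(S')^2\mid X\}\le C_\Lambda\|h\|^2$. Hence
\begin{equation}
\|Bh\|\lesssim\|h\|,\qquad
\operatorname{Var}_0(Bh\mid X)\le C_\Lambda\|h\|^2,\qquad
\|Bh\|_\infty\le2\|h\|_\infty.
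\label{eq:B}
\end{equation}
In particular, $G(u,v)$ and $D(u,v)$ are integrable for all $u,v\in\mathcal U$.

\subsection{Technical lemmas}

\begin{lemma}[Existence of the nuisances]
\label{lem:exist}
For $\PP\in\Model$ and $h\in\Hb$, we have $\|\cT_\PP h\|_{w,\PP}\asymp\|h\|$. Consequently $q_\PP$ and $\alpha_\PP$ exist, are unique, and are characterized by \eqref{eq:normal}.
\end{lemma}

\begin{proof}
By Bayes' formula, $\cT_\PP h-\cT_0h=\operatorname{Cov}_0(L-1,Bh\mid X)/E_0(L\mid X)$. The conditional Cauchy--Schwarz inequality and \eqref{eq:delta}--\eqref{eq:B} give
\[
\|\cT_\PP h-\cT_0h\|\le c^{-1}\sqrt{C_\Lambda}\,\|L-1\|\,\|h\|\le(2\kappa_0)^{-1}\|h\|.
\]
Since $\kappa_0^{-1}\|h\|\le\|\cT_0h\|\lesssim\|h\|$, the first claim follows. Thus $\cT_\PP$ is an isomorphism of $\Hb$ onto a closed subspace. Projecting $r_\PP$ onto that subspace gives $\cT_\PP q_\PP$. Representing the functional $\cT_\PP h\mapsto E_\PP\,m(S_0,h)$, which is bounded by Condition~\ref{C1}(iii), gives $\cT_\PP\alpha_\PP$.
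\end{proof}

\begin{lemma}[Moment identities]
\label{lem:id}
Let $\PP\in\Model$, let $u=(q,e)$ and $v=(\alpha,\tau)$ lie in $\mathcal U$, and put $(h,d):=u-u_\PP$. Then
\begin{align}
E_\PP G(u,v)&=\langle\tau,d-\cT_\PP h\rangle_\PP-\langle d,\cT_\PP\alpha\rangle_\PP,
\label{eq:moment}\\
E_\PP D(u,v)-\Psi(\PP)&=\langle\tau_\PP-\tau,\cT_\PP h\rangle_\PP+\langle\tau-\cT_\PP\alpha,d\rangle_\PP.
\label{eq:bias}
\end{align}
In particular, $E_\PP G(u_\PP,v)=0$, and $E_\PP D(u,v)=\Psi(\PP)$ whenever $u=u_\PP$ or $v=v_\PP$.
\end{lemma}

\begin{proof}
Conditioning on $X$ in \eqref{eq:GD} gives $E_\PP G(u,v)=\langle\tau,r_\PP-\cT_\PP q+e\rangle_\PP-\langle e,\cT_\PP\alpha\rangle_\PP$. Substitute $r_\PP=\cT_\PP q_\PP-e_\PP$ and use $\langle e_\PP,\cT_\PP\alpha\rangle_\PP=0$ to obtain \eqref{eq:moment}. Adding $E_\PP\,m(S_0,q)-\Psi(\PP)=\langle\tau_\PP,\cT_\PP h\rangle_\PP$ gives \eqref{eq:bias}.
\end{proof}

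\subsection{Fixed-weight projection theory}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (b).} This is \eqref{eq:bias} under the law $\PP_0$, with $(u,v)=(u_\PP,v_\PP)$.

\medskip
\noindent\textbf{Part (c).} By Lemma~\ref{lem:id}, $D(u_\PP,v_0)$ has mean $\Psi(\PP)$ under $\PP$ and mean $\Psi(\PP_0)$ under $\PP_0$. Therefore
\begin{equation}
\Psi(\PP)-\Psi(\PP_0)=E_0\{(L-1)D(u_\PP,v_0)\}.
\label{eq:secant}
\end{equation}
Replacing $u_\PP$ by $u_0$ turns the right-hand side into $(\PP-\PP_0)\Phi_0$, so it remains to bound the cost of this replacement.

Put $(h,d):=u_0-u_\PP$ and $\rho:=\|h\|+\|d\|$. The variables $w$, $Y$, $Bq_0$, $B\alpha_0$, $e_0$ and $\tau_0$ are bounded, by Conditions~\ref{C1}(i) and~\ref{C2} and by \eqref{eq:B}. Reading off \eqref{eq:GD}, we get
\begin{align}
\|D(u_0,v_0)-D(u_\PP,v_0)\|&=\|m(S_0,h)+w\{\tau_0(d-Bh)-d\,B\alpha_0\}\|\lesssim\rho,
\label{eq:lipD}\\
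\|G(u_0,v)\|&\lesssim\|\alpha\|+\|\tau\|\qquad\text{for every }v=(\alpha,\tau)\in\mathcal U.
\label{eq:lipG}
\end{align}
To bound $\rho$, apply \eqref{eq:moment} with $u=u_0$ and the test pair $v^*:=(-2h,\;d-\cT_\PP h)\in\mathcal U$:
\[
E_\PP G(u_0,v^*)=\|d-\cT_\PP h\|_{w,\PP}^2+2\langle d,\cT_\PP h\rangle_\PP
=\|d\|_{w,\PP}^2+\|\cT_\PP h\|_{w,\PP}^2.
\]
On the other hand, $E_0G(u_0,v^*)=0$ by Lemma~\ref{lem:id}. Lemma~\ref{lem:exist} and \eqref{eq:lipG} now give
\[
\rho^2\lesssim E_\PP G(u_0,v^*)=E_0\{(L-1)G(u_0,v^*)\}\lesssim\|L-1\|\,\rho,
\]
so $\rho\lesssim\|L-1\|$. By \eqref{eq:secant}, \eqref{eq:lipD} and the Cauchy--Schwarz inequality,
\begin{equation}
\big|\Psi(\PP)-\Psi(\PP_0)-E_0\{(L-1)\Phi_0\}\big|\lesssim\|L-1\|^2.
\label{eq:frechet}
\end{equation}
Together with \eqref{eq:chi}, this proves (c).

\medskip
\noindent\textbf{Part (a).} The function $\Phi_0$ has mean zero by Lemma~\ref{lem:id}, and it is square integrable by Condition~\ref{C1}(iii) and \eqref{eq:lipG}. Along any regular submodel of $\Model$ with score $\ell$,
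\[
\frac{L_\varepsilon-1}{\varepsilon}=\frac{\sqrt{L_\varepsilon}-1}{\varepsilon}\,\big(\sqrt{L_\varepsilon}+1\big)\longrightarrow\ell
\quad\text{in }L^2(\PP_0),
\]
because the first factor tends to $\ell/2$ in $L^2(\PP_0)$, while the second is uniformly bounded and tends to $2$ in probability. In particular $\|L_\varepsilon-1\|^2=O(\varepsilon^2)$. Dividing \eqref{eq:frechet} by $|\varepsilon|$ shows that $\{\Psi(\PP_\varepsilon)-\Psi(\PP_0)\}/\varepsilon\to E_0(\ell\Phi_0)$.

Finally, by (\ref{M2}), every bounded mean-zero $\ell$ is the score of a submodel, namely $L_\varepsilon=1+\varepsilon\ell$. The tangent space is thus all of $L^2_0(\PP_0)$, and $\Phi_0$ is efficient.
\end{proof}

\section{Asymptotic-linearity and optimal-weighting proofs}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:al}]
We use the standard sample-splitting argument, as LHTKB do. With $f_n:=\Db(u_n,v_n)-\Db(u_0,v_0)$,
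\[
\psi_n-\Psi(\PP_0)=(\PP_n-\PP_0)\Phi_0+(\PP_n-\PP_0)f_n+\{\PP_0\Db(u_n,v_n)-\Psi(\PP_0)\}.
\]
Given the nuisance estimates, the second term has mean zero and variance at most $\|f_n\|^2/n$, so it is $o_p(n^{-1/2})$. The third term is $o_p(n^{-1/2})$ by \eqref{eq:bias}, the Cauchy--Schwarz inequality and Condition~\ref{C3}. The remaining claims follow from the central limit theorem and Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
On $\Model_H^{\rm M}$, the function $Q_\PP\in\Hb$ has zero Bellman residual, so $q_\PP=Q_\PP$ and $e_\PP=0$. The two parameters therefore agree, and by Theorem~\ref{thm:main} they have the influence function
\[
\Phi_0=\{m(S_0,q_0)-\Psi(\PP_0)\}+T^{-1}\ell^*,
\qquad
\ell^*:=\sum_{t=0}^{T-1}\frac{\tau_0(X_t)}{\sigma_0^2(X_t)}\Delta(Z_t).
\]
It suffices to show that both summands lie in the tangent space of $\Model_H^{\rm M}$.

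For bounded mean-zero $f(S_0)$, the tilt $L_\varepsilon=1+\varepsilon f(S_0)$ changes only the initial law. It leaves the $Q$-function unchanged, and so lies in $\Model_H^{\rm M}$ for small $\varepsilon$ by (\ref{M2}). The first summand is an $L^2$ limit of such scores.

For the second summand, multiply the transition kernel of $(Y,S')$ given $X$ by $1+\varepsilon a_\varepsilon(X)\Delta$, where
\[
a_\varepsilon:=\frac{\tau_0}{\sigma_0^2-\varepsilon E_0(\Delta\,B\alpha_0\mid X)}.
\]
The variables $\Delta$, $B\alpha_0$, $\tau_0$ and $\sigma_0^{-2}$ are bounded, and $E_0(\Delta\mid X)=0$. For small $\varepsilon$ we thus obtain a probability kernel. Keeping the initial law and behavior policy fixed, it defines a time-homogeneous Markov law $\PP_\varepsilon$ with
\[
L_\varepsilon=\prod_{t=0}^{T-1}\{1+\varepsilon a_\varepsilon(X_t)\Delta(Z_t)\}=1+\varepsilon\ell^*+O(\varepsilon^2)
\]
in supremum norm. This path lies in $\Model$ by (\ref{M2}) and has score $\ell^*$. Moreover,
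\begin{align*}
E_{\PP_\varepsilon}\{Y-B(q_0+\varepsilon\alpha_0)\mid X\}
&=E_0\{(1+\varepsilon a_\varepsilon\Delta)(\Delta-\varepsilon B\alpha_0)\mid X\}\\
&=\varepsilon\big[a_\varepsilon\{\sigma_0^2-\varepsilon E_0(\Delta\,B\alpha_0\mid X)\}-\tau_0\big]=0.
\end{align*}
Hence the bounded function $q_0+\varepsilon\alpha_0\in\Hb$ is the $Q$-function of $\PP_\varepsilon$, and the path lies in $\Model_H^{\rm M}$.
\end{proof}

\end{document}
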